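# Universality of Markov efficient sets in multiobjective average reward decision processes with several initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite average reward Markov decision processes with two objectives in which one Markov policy has to serve several initial states. For a single initial distribution, or for history-dependent policies, the efficient set is polyhedral. For Markov policies we prove two universality theorems. First, for each $L$, a one-parameter family of finite processes produces as its trade-off curves all decreasing $L$-bi-Lipschitz functions from the unit interval to itself. Second, for each $d$, the Markov payoff set of one process with rational data has every analytic subset of $[0,1]^d$ as a section. Both theorems hold for weakly communicating processes. Consequently, the efficient set need not be Borel, and a constrained optimal value need not be computable. In the general multichain case, deciding whether a deterministic policy is uniformly efficient among Markov policies is $\Pi^1_1$-complete.

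## 1. Introduction

This paper asks what the efficient set of a multiobjective average reward Markov decision process (MDP) can look like when the same Markov policy is used from every initial state.

For a fixed initial distribution the theory is complete. Building on Derman [7] and Hordijk and Kallenberg [11], Durinovic, Lee, Katehakis and Filar [9] identified the efficient payoffs with those of a multiobjective linear program. These payoffs are generated by finitely many deterministic policies, are supported by positive weights, and are attained by Markov policies. Brázdil et al. [4] obtained polynomial algorithms and memory bounds, and Luo and Pappas [15] recently described the vertices and edges of the unichain front.

Hordijk and Kallenberg used a notion of efficiency that compares policies at all initial states at once. In [9] it is called *u-efficiency*. It is shown there to agree with efficiency for an initial distribution for stationary policies of unichain processes, and to differ from it in multichain processes. If a policy may remember where it started, u-efficiency splits into one linear program per state (Corollary 2.2). For Markov policies this argument fails, because the Derman–Strauch reduction [8] produces a Markov policy that depends on the initial distribution.

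Some signs of difficulty are known. Mifrani [17] showed that solutions of the finite-horizon vector Bellman equations need not be attained by Markov policies; Mifrani and Noll [18] recover a linear program by fixing the initial distribution. Bovy et al. [3] prove $\exists\mathbb R$-hardness for time-dependent Markov policies in models with several environments. Undecidability is classical when the state is hidden [6, 16]. Here there is one environment, the state is observed, and the payoffs are ordinary expected averages. With two objectives we obtain the following results:

(i) Every decreasing bi-Lipschitz function from $[0,1]$ to itself is, on $[0,1)$, the trade-off curve of Markov policies between two initial states (Theorem 3.4).

(ii) Up to scaling, the payoff sets that Markov policies can attain, subject to lower bounds on the remaining payoffs, are exactly the bounded analytic sets (Theorem 3.7). The same holds for policies with any fixed number of memory values (Corollary 3.9).

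(iii) Testing a deterministic policy for u-efficiency among Markov policies is $\Pi^1_1$-complete (Theorem 3.10). This excludes any arithmetical criterion in terms of weights, even infinitely many.

The main device is a second initial state whose trajectories occupy all routes but one, which forces a Markov policy to act as if it could not see the state. A martingale argument makes this effect stable. We combine it with the probabilistic verification of counter machines due to Freivalds [10] and Condon and Lipton [6]; see Rote [22] for an exposition. For probabilistic automata themselves, threshold problems in the analytical hierarchy were found by Chadha, Sistla and Viswanathan [5]. The automata we need are constructed in Appendices A and B.

## 2. Definitions and preliminaries

A process $\Gamma$ has a finite state space $E$, finite action sets, transition probabilities $p(j\mid i,a)$, and reward vectors $r(i,a)\in\mathbb R^m$. It is *rational* if all these numbers are rational. It is *weakly communicating* if some closed set of states is irreducible under a stationary policy and every other state is transient under all policies [20].

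Let $X_t$ and $Y_t$ be the state and action at time $t=1,2,\dots$. We write $C$ for the class of all policies. The class $C(M)$ of *Markov policies* consists of those whose possibly randomized choice depends only on $(t,X_t)$. A *deterministic policy* is stationary and nonrandomized. Put

$$\phi^k(i,\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi\big[r^k(X_t,Y_t)\mid X_1=i\big].$$

Let $\phi(i,\pi)=(\phi^k(i,\pi))_k$ and $\Phi(\pi)=(\phi(i,\pi))_{i\in E}$. Vectors are ordered coordinatewise, and $\operatorname{Max}A$ is the set of maximal points of $A$. A policy $\pi\in U\subset C$ is *u-efficient in $U$* if $\Phi(\pi)\in\operatorname{Max}\Phi(U)$. The set of these policies is denoted by $E_u(U)$.

**Theorem 2.1** ([7, 8, 11]; see [9, Section 2]). *For each $i\in E$ there is a polytope $V_i\subset\mathbb R^m$ such that every $\phi(i,\pi)$, $\pi\in C$, is bounded above by a point of $V_i$, and every point of $V_i$ equals $\phi(i,\pi)$ for some $\pi\in C(M)$.*

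A policy in $C$ may select a different Markov policy for each value of $X_1$. Together with Isermann's theorem [12] that the maximal points of a polytope are the maximizers of linear forms with positive coefficients, this gives the following.

**Corollary 2.2.** *We have $\Phi(E_u(C))=\prod_i\operatorname{Max}V_i$. A policy $\pi$ belongs to $E_u(C)$ if and only if, for each $i$, there is a strictly positive vector $\lambda_i$ with $\lambda_i\cdot\phi(i,\pi)=\max_{v\in V_i}\lambda_i\cdot v$.*

For $m=2$ and two distinguished states $1$ and $2$, the *trade-off curve* is

$$\psi(s)=\sup\{\phi^2(2,\pi)\mid \pi\in C(M),\ \phi^1(1,\pi)\ge s\}.$$

With $C$ in place of $C(M)$ this function would be constant on its domain. If both payoffs were measured from the same state, it would be concave and piecewise linear.

A set is *analytic* if it is a continuous image of a Borel subset of a Polish space. A *tree* is a set of finite sequences closed under taking prefixes. A set of integers is $\Pi^1_1$ (respectively $\Sigma^1_1$) if it is defined by an arithmetical condition preceded by a universal (respectively existential) quantifier over infinite sequences.

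**Theorem 2.3** (see [13, 21]).

(i) *Images and preimages of analytic sets under Borel maps between Polish spaces are analytic. Some analytic subset of $[0,1]$ is not Borel.*

(ii) *If $\Delta$ is finite, every analytic subset of $\Delta^{\mathbb N}$ is the projection of the set of infinite branches of a tree on $\Delta\times\mathbb N$.*

(iii) *For every $\Pi^1_1$ set $S$ there are uniformly computable trees $T_e$ on $\mathbb N$ such that $e\in S$ if and only if $T_e$ has no infinite branch. A $\Pi^1_1$-complete set is not $\Sigma^1_1$.*

A continuous function $h$ on $[0,1]$ is *lower semicomputable* if the set of rational pairs $(s,t)$ with $t<h(s)$ is recursively enumerable.

An *automaton* has a finite state set $Q$, a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and a stochastic matrix $P_a$ on $Q$ for each $a\in\Sigma$. Given an initial distribution $\mu$ and an infinite word $w$, its *trajectory* is the chain with $q_0\sim\mu$ and $q_n\sim P_{w_n}(q_{n-1},\cdot)$. For $c>0$, we call the automaton with its initial distribution *$c$-covered* if there is a set $H\subset Q$ such that

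$$P_a(q,H)\ge\tfrac12\quad(q\in Q,\ a\in\Sigma),\qquad \Pr(q_n=q)\ge c\quad(q\in H,\ n\ge0,\ \text{all } w). \tag{2.1}$$

A *counter machine* has finitely many control states, transitions and nonnegative integer counters. The counters start at zero. A transition $\tau$ may require some counters to be zero or nonzero. It changes the control state, adds $e_l(\tau)\in\{-1,0,1\}$ to counter $l$, and may print a symbol. Our machines are nondeterministic, and can carry out any nondeterministic Turing computation [19].

The alphabet of a machine consists of its transitions and one letter for each counter. A run is *coded* by a word $\tau_1B_1\tau_2B_2\cdots$. Here $B_j$ is a block of counter letters, in which each letter occurs as often as the value of its counter after step $j$.

## 3. Main results

With an automaton we associate a decision process. Its *core* consists of the states $q\in Q$, the *gates* $(q,a)\in Q\times\Sigma$, and two more states $g,g'$. For $b\in\Sigma$ let

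$$G_b=\{g'\}\cup\{(q,a)\mid q\in Q,\ a\ne b\}.$$

The actions are as follows.

| State | Action | Next state |
|---|---|---|
| $q\in Q$ | $a\in\Sigma$ | $(q,a)$ |
| $(q,a)$ | *pass* | drawn from $P_a(q,\cdot)$ |
| $(q,a)$ | *join* | $g$ |
| $g$ | $b\in\Sigma$ | uniform on $G_b$ |
| $g'$ | one action | $g$ |

Steps in the first two rows are *automaton steps belonging to $q$*. Steps in the last three rows are *guard steps*.

We also add *ports*. A port has no incoming transitions and a single action, which leads to a prescribed distribution on $Q\cup\{g\}$. Its reward does not affect any payoff.

The resulting process is weakly communicating. Indeed, $g$, $g'$, the gates, and the states of $Q$ that can be entered by a pass form a closed communicating set. All other states can be visited only at times 1 and 2.

An infinite word $w$ defines a Markov policy $\pi_w$. At time $2n$ it chooses $w_n$ at $g$ and at every $q\in Q$; at odd times it chooses a fixed letter there. It passes at the gates $(q,w_n)$ at time $2n+1$, $n\ge1$, and joins in all other cases. Under $\pi_w$:

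* a process that is in $Q$ at time 2 follows the trajectory of the automaton on $w$, taking two steps per letter;
* a process that is at $g$ at time 2, or anywhere in the core at time 1, takes only guard steps from time 2 on.

We now compare an arbitrary Markov policy $\pi$ with one of this form. Let $w_n$ be a most probable action of $\pi$ at $g$ at time $2n$, and put

$$Z=\{(2n,g)\mid n\ge1\}\cup\{(2n+1,j)\mid n\ge1,\ j\in G_{w_n}\}.$$

Fix a distribution $\mu$ on $Q$. Let $\mathbb P_\mu$ and $\mathbb P_g$ be the laws of the process under $\pi$ when started at time 2 from $\mu$ and from $g$. Put $\gamma=1/(|\Sigma||G_b|)\le\frac12$, which does not depend on $b$. Since $g'$ always leads to $g$,

$$\mathbb P_g(X_t=j)\ge\gamma\,\mathbb P_g(X_{2n}=g)\qquad\text{for }(t,j)\in Z,\ t\in\{2n+1,2n+2\}. \tag{3.1}$$

A process started from $\mu$ enters $Z$ as soon as it chooses a letter other than $w_n$ at time $2n$, or joins. It can therefore be coupled with the trajectory $(q_n)$ on $w$ so that, until it enters $Z$,

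$$X_{2n}=q_{n-1},\qquad X_{2n+1}=(q_{n-1},w_n). \tag{3.2}$$

Let $N_T(t,j)$ be the expected number of guard steps up to time $T$ when the process is started at time $t$ in the core state $j$. By a diagonal argument there is a sequence $T_\nu\to\infty$ along which

$$\eta(t,j)=\lim_\nu N_{T_\nu}(t,j)/T_\nu$$

exists for all $(t,j)$. Because $\pi$ is Markov, conditioning on one step shows that $\eta(t,X_t)$ is a $[0,1]$-valued martingale under both laws. Put

$$x=\sum_q\mu(q)\eta(2,q),\qquad y=1-\eta(2,g).$$

**Lemma 3.1.** *If $x=y=0$, then $\mathbb P_\mu(\text{enter }Z)=0$.*

**Proof.** By (3.1), every point of $Z$ has positive $\mathbb P_g$-probability. Hence $y=0$ gives $\eta=1$ on $Z$. On the other hand, $x=0$ gives $\eta=0$ at every point of positive $\mathbb P_\mu$-probability. □

Small positive values of $x$ and $y$ need more care. The process from $g$ could pass into a little-used part of $Q$, wait there, and return later at no cost in average reward. Condition (2.1) prevents this.

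**Lemma 3.2.** *If the automaton is $c$-covered, then with $\kappa=8/\min(c,\gamma)$,*

$$\mathbb P_\mu(\text{enter }Z)+\mathbb P_g(\text{ever pass})\le\kappa(x+y).$$

**Proof.** We may assume $x<c/4$ and $y<\gamma/4\le1/8$, since otherwise the right side is at least 2. Call a point $(t,j)$ *high* if $\eta(t,j)\ge\frac12$, and *low* otherwise. The maximal inequality for nonnegative martingales gives

$$\mathbb P_\mu(\text{visit a high point})\le2x,\qquad \mathbb P_g(\text{visit a low point})\le2y. \tag{3.3}$$

In particular, a point of $\mathbb P_\mu$-probability greater than $2x$ is low, and a point of $\mathbb P_g$-probability greater than $2y$ is high.

We prove by induction on $n$ that all points of $Z$ with time at most $2n$ are high, and all points $(2n',q)$ with $n'\le n$ and $q\in H$ are low. For $n=1$ this follows from $\mathbb P_g(X_2=g)=1$ and $\mu(q)\ge c$.

Assume the assertion for $n$. Under $\mathbb P_g$ the first pass occurs at an odd time, and leads into $H$ with probability at least $\frac12$. Hence (3.3) gives

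$$\mathbb P_g(\text{pass before time }2n)\le4y. \tag{3.4}$$

It follows that $\mathbb P_g(X_{2n}=g)\ge\frac12$. By (3.1), the points of $Z$ at times $2n+1$ and $2n+2$ have $\mathbb P_g$-probability at least $\gamma/2>2y$, so they are high. Consequently

$$\mathbb P_\mu(\text{enter $Z$ by time }2n+2)\le2x. \tag{3.5}$$

For $q\in H$, (2.1) and (3.2) now give $\mathbb P_\mu(X_{2n+2}=q)\ge c-2x>2x$. So $(2n+2,q)$ is low, and the induction is complete.

Letting $n\to\infty$ in (3.4) and (3.5) bounds the sum in the lemma by $2x+4y$. □

The next lemma concerns automata only, and is proved in Appendix B.

**Lemma 3.3.** *There is a family of automata indexed by $\theta\in(0,1]$, with common $Q$ and $\Sigma$, a common rational initial distribution $\mu$, and a common function $\rho:Q\to\mathbb Q^2$, with the following properties. The transition probabilities are polynomials in $\theta$, and the automata are $c$-covered for a common $c>0$. For every continuous strictly decreasing $h:[0,1]\to[0,1]$ there is a $\theta$ such that:*

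(a) *for every word $w$ there is $s_0\in[0,1]$ with $\limsup_n\mathbb E\rho(q_n)\le(s_0,h(s_0))$ in each coordinate;*

(b) *for every $s\in[0,1)$ and $\delta>0$ there is a word for which $\lim_n\mathbb E\rho(q_n)$ exists and is at least $(s,h(s)-\delta)$.*

*If $h$ is also lower semicomputable, then* (a) *and* (b) *hold for a covered automaton with rational data, depending on $h$.*

**Theorem 3.4.** *Let $L\ge1$ be an integer. There is a family $\Gamma_\theta$, $\theta\in(0,1]$, of weakly communicating two-objective processes with common states, actions and rational rewards, and with transition probabilities polynomial in $\theta$, that has the following property. For every $h:[0,1]\to[0,1]$ satisfying*

$$(s'-s)/L\le h(s)-h(s')\le L(s'-s)\qquad(s<s'), \tag{3.6}$$

*there is a $\theta$ such that $\psi(s)=h(s)$ in $\Gamma_\theta$ for all $s\in[0,1)$. If such an $h$ is lower semicomputable, it is also the trade-off curve on $[0,1)$ of a rational weakly communicating process.*

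**Proof.** Take the core of the automaton in Lemma 3.3, and set

$$\varepsilon=\frac1{2L},\qquad R=\frac{\max_{q,k}|\rho^k(q)|}{\varepsilon},\qquad B=2R\kappa,\qquad J=\frac{(L+1)B}{\varepsilon}.$$

Port 1 leads to $\mu$. Port 2 leads to $\mu$ with probability $\varepsilon$, and to $g$ otherwise. An automaton step belonging to $q$ earns $(\rho^1(q),\rho^2(q)/\varepsilon)$, and a guard step earns $(-J,J)$. Finally, subtract the constant $(1-\varepsilon)J$ from the second reward everywhere.

For a word $w$ as in (b), the pair $(\phi^1(1,\pi_w),\phi^2(2,\pi_w))$ equals $\lim_n\mathbb E\rho(q_n)$. Hence $\psi(s)\ge h(s)$.

Now let $\pi$ be any Markov policy, with its associated $w,x,y$, and take $s_0$ from (a). Consider the expected reward from automaton steps at a given time, before the constant is subtracted. Under $\mathbb P_\mu$ it differs from its value under $\pi_w$ by at most $2R\,\mathbb P_\mu(\text{enter }Z)$, by (3.2). Under $\mathbb P_g$ it is at most $R\,\mathbb P_g(\text{ever pass})$. Along $T_\nu$, guard steps have frequency $x$ under the first law and $1-y$ under the second. Averaging along $T_\nu$ and using Lemma 3.2, we obtain

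$$\begin{aligned}\phi^1(1,\pi)&\le s_0+B(x+y)-Jx,\\ \phi^2(2,\pi)&\le h(s_0)+B(x+y)+J\varepsilon x-J(1-\varepsilon)y.\end{aligned} \tag{3.7}$$

Suppose that $\phi^1(1,\pi)\ge s$, where $s\in[0,1)$. The function $\chi(t)=\max(Lt,t/L)$ is increasing and subadditive, and (3.6) gives $h(s_0)-h(s)\le\chi(s-s_0)$. The first inequality in (3.7) therefore yields

$$h(s_0)-h(s)\le\chi\big(B(x+y)-Jx\big)\le LB(x+y)-2J\varepsilon x.$$

Substituting in the second inequality, and using $1-\varepsilon\ge\varepsilon$, we get

$$\phi^2(2,\pi)-h(s)\le\big((L+1)B-J\varepsilon\big)(x+y)=0.$$

Thus $\psi(s)\le h(s)$. The rational case follows in the same way from the last sentence of Lemma 3.3. □

**Corollary 3.5.** *There is a rational weakly communicating two-objective process for which neither $\psi(0)$ nor $\sup_{\pi\in C(M)}[\phi^1(1,\pi)+\phi^2(2,\pi)]$ is a computable real number.*

**Proof.** Let $\Omega=\sum_{n\in S}4^{-n}$, where $S$ is a recursively enumerable, nonrecursive set of positive integers. Apply Theorem 3.4 to $h(s)=(1+\Omega-s)/2$, with $L=2$. Then $\psi(0)=(1+\Omega)/2$.

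Since $J(1-\varepsilon)\ge2B$, adding the inequalities (3.7) bounds the sum of the two payoffs by $s_0+h(s_0)\le1+\Omega/2$. Letting $s\to1$ in $\psi(s)=h(s)$ shows that this bound is the supremum. □

We turn from suprema to the payoffs that are actually attained. The following lemma is proved in Appendix A.

**Lemma 3.6.** *Given a counter machine with some transitions marked, one can effectively construct an automaton over its alphabet, with rational data and a function $\rho:Q\to\{-1,0,1\}$, such that $u(w)=\lim_n\mathbb E\rho(q_n)$ exists and is nonpositive for every $w$. Moreover, $u(w)=0$ if and only if $w$ codes a run with infinitely many marked transitions.*

Given $d$ distinguished states, write $\Phi=(\Phi',\Phi'')$, where $\Phi'(\pi)=(\phi^1(1,\pi),\dots,\phi^1(d,\pi))$ and $\Phi''$ lists all other coordinates.

**Theorem 3.7.** *For each $d\ge1$ there are a rational weakly communicating two-objective process and an affine map $\theta\mapsto F(\theta)$ with the following property. For every analytic set $A\subset[0,1]^d$ there is a $\theta\in[0,1]$ such that*

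$$\{\Phi(\pi)\mid\pi\in C(M),\ \Phi''(\pi)\ge F(\theta)\}=A\times\{F(\theta)\}, \tag{3.8}$$

*and hence*

$$\{\Phi'(\pi)\mid\pi\in E_u(C(M)),\ \Phi''(\pi)=F(\theta)\}=\operatorname{Max}A.$$

*Conversely, for every process and every vector $F$, the set $\{\Phi'(\pi)\mid\pi\in C(M),\ \Phi''(\pi)\ge F\}$ is bounded and analytic.*

**Proof.** The space $C(M)$ is a countable product of simplices, and finite-horizon averages are continuous on it. So $\Phi$ is a bounded Borel map, and the converse follows from Theorem 2.3(i).

*The machine.* Number the finite sequences over $\{0,1\}^d\times\mathbb N$ by positive integers, computably and injectively. The machine stores such a sequence and a string of bits, both initially empty. It repeats the following stage.

1. Guess a pair $(\xi,n)\in\{0,1\}^d\times\mathbb N$ and append it to the sequence. Let $j$ be the number of the new sequence.
2. Guess, store and print further bits until at least $j$ bits are stored.
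3. If bit $j$ is 0, stop. Otherwise print the *digit* $\xi$ by a marked transition.

A run with infinitely many marked transitions prints an infinite bit sequence $(\omega_j)$ and an infinite digit sequence $(\xi_n)$.

Given $A$, Theorem 2.3 provides a tree whose branches project onto $\{(\xi_n)\mid\sum_n2^{-n}\xi_n\in A\}$. Let $\omega^*_j=1$ if $j$ is the number of a node of this tree, and $\omega^*_j=0$ otherwise. Put $\theta=\sum_j2\omega_j^*3^{-j}$; this number determines $\omega^*$. Over the runs with infinitely many marked transitions that print $\omega^*$, the sum $\sum_n2^{-n}\xi_n$ ranges exactly over $A$.

*The process.* Take the disjoint union of $d+3$ automata, and give each its own port.

* For $i\le d$, automaton $i$ stops with probability $\frac12$ at each printed digit $\xi$, and enters an absorbing state with $\rho=\xi^i$.
* Automaton $d+1$ is the one from Lemma 3.6.
* Automata $d+2$ and $d+3$ stop with probability $\frac23$ at each printed bit $\omega$, and enter an absorbing state with $\rho=\omega$ and $\rho=-\omega$, respectively.

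In the first and third cases $\rho=0$ before stopping. Let $u_i(w)=\lim_n\mathbb E\rho(q_n)$ for automaton $i$. If $w$ codes a run with infinitely many marked transitions, then

$$(u_1,\dots,u_d)=\sum_n2^{-n}\xi_n,\qquad u_{d+2}=-u_{d+3}=\sum_j2\omega_j3^{-j}. \tag{3.9}$$

An automaton step belonging to $q$ earns $(\rho(q),0)$, and a guard step earns $(2,-1)$. The vector $F(\theta)$ prescribes:

* $(2,-1)$ at each core state;
* $0$ for the second objective at each port;
* $0,\theta,-\theta$ for the first objective at ports $d+1,d+2,d+3$.

The process and the map $F$ do not depend on $A$.

*Verification.* By (3.9), the policies $\pi_w$ attain every point of $A\times\{F(\theta)\}$.

Conversely, let $\pi\in C(M)$ satisfy $\Phi''(\pi)\ge F(\theta)$. At a core state $i$, the bound $\phi^1(i,\pi)\ge2$ forces the frequency of guard steps to tend to 1. Thus $\phi(i,\pi)=(2,-1)$, and the case $i=g'$ gives $y=0$. At a port, the bound $\phi^2(i,\pi)\ge0$ gives $x=0$ for the distribution of that port.

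The word $w$ associated with $\pi$ is the same for all ports. Lemma 3.1 and (3.2) therefore give $\phi(i,\pi)=(u_i(w),0)$ at every port $i$. The bound at port $d+1$ shows that $w$ codes a run with infinitely many marked transitions. The bounds at ports $d+2$ and $d+3$ show that this run prints $\omega^*$. Hence $\Phi'(\pi)\in A$ and $\Phi''(\pi)=F(\theta)$, which proves (3.8).

Any Markov payoff dominating a point of (3.8) also belongs to (3.8). This gives the assertion about $\operatorname{Max}A$. □

For one initial distribution, every efficient payoff is attained by a Markov policy [9, Lemma 3.4]. The next corollary shows how far the uniform version of this statement is from being true.

**Corollary 3.8.** *There is a rational weakly communicating two-objective process for which none of the sets $\Phi(C(M))$, $\Phi(E_u(C(M)))$ and $\Phi(E_u(C)\cap C(M))$ is Borel.*

**Proof.** In the preceding construction take $d=1$ and a non-Borel analytic set $A$, and replace $r^2$ by $r^2-r^1$. Automaton steps now earn $(\rho,-\rho)$, and guard steps earn $(2,-3)$. Consider the line of payoffs, parametrized by $z$, that equal $(2,-3)$ on the core and

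$$(z,-z),\quad(0,0),\quad(\theta,-\theta),\quad(-\theta,\theta)$$

at the four ports.

If a Markov policy has its payoff on this line, then $y=0$ as before. Also $x=0$ at each port, because $r^1+r^2$ equals $-1$ on guard steps and $0$ on automaton steps, and the lower limit is superadditive. The preceding proof now shows that the points of the line attained by Markov policies are those with $z\in A$.

No policy in $C$ dominates such a point. Indeed, $\phi^1+\phi^2\le0$ always holds, and $\phi^1\ge2$ forces the payoff $(2,-3)$. So each of the three sets meets the line in a copy of $A$. □

A *policy with $k$ memory values* carries a variable $m_t\in\{1,\dots,k\}$. It draws $m_1$ given $X_1$, then $Y_t$ given $(t,X_t,m_t)$, and $m_{t+1}$ given $(t,X_t,m_t,Y_t,X_{t+1})$.

**Corollary 3.9.** *For each fixed $k$, Theorem 3.7 holds for policies with $k$ memory values in place of $C(M)$, with a rational multichain two-objective process that depends on $k$ and $d$.*

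**Proof.** The converse is proved as before. For $l=1,\dots,k-1$, add to the process of Theorem 3.7:

* an absorbing state $o_l$ with reward $v_l=(1+l/k,\,-(l/k)^2)$;
* an exit action from every core state to $o_l$;
* a state $s_l$ that stays put with probability $\frac12$, and otherwise moves to a uniformly chosen core state.

The exits and the states $s_l$ earn zero. Extend $F(\theta)$ by the value $v_l$ at $s_l$ and $o_l$.

Suppose a policy meets these bounds. Among all reward vectors, $v_l$ is the unique maximizer of the form with weights $(2l/k,1)$. So the process from $s_l$ is absorbed at $o_l$ almost surely. The bounds at the ports and core states forbid any exit by the processes started there.

Fix $t\ge2$ and a core state $j$. The process from $s_l$ reaches $(t,j)$ with positive probability, carrying some memory value. Since $(X_t,m_t)$ is a Markov chain, absorption at $o_l$ is certain from that time, state and memory value. These $k-1$ values are therefore distinct, and at most one value remains at $(t,j)$ for the processes started at the ports and at $g'$.

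Those processes thus follow a common Markov policy of the original process, and the verification in Theorem 3.7 applies. To attain the required payoffs, use memory value $l$ and exit to $o_l$ when starting from $s_l$, and use value $k$ and $\pi_w$ otherwise. □

**Theorem 3.10.** *The following problem is $\Pi^1_1$-complete: given a rational multichain two-objective process and a deterministic policy $\pi^0$, decide whether $\pi^0\in E_u(C(M))$.*

**Proof.** A Markov policy is a sequence of real numbers, and the statement that it dominates $\pi^0$ is arithmetical in that sequence. So the problem is $\Pi^1_1$.

For hardness we use Theorem 2.3(iii). Given a computable tree, take a machine that guesses a branch and makes a marked transition after verifying each node. Form the core of the automaton from Lemma 3.6, with the rewards of Theorem 3.7. Add absorbing states $o_0,o_1,o_2$ with rewards $(0,0)$, $(1,-1)$, $(2,-1)$. Add also three states with zero rewards and two actions each:

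| State | First action | Second action |
|---|---|---|
| 1 | go to 3 | enter $Q$ with distribution $\mu$ |
| 2 | go to $o_1$ | go to 3 |
| 3 | go to $o_0$ | go to $o_2$ |

Let $\pi^0$ take the first actions, join at every gate, and choose a fixed letter elsewhere. Its payoff is $(0,0)$ at states 1 and 3, $(1,-1)$ at state 2, and $(2,-1)$ on the core.

Suppose that the tree has an infinite branch, so that $u(w)=0$ for some $w$. Use $\pi_w$ on the core and the second actions at states 1 and 2. At state 3, use the first action at time 1 and the second action afterwards. The payoff at state 2 rises to $(2,-1)$, and all other payoffs are unchanged. Hence $\pi^0\notin E_u(C(M))$.

Suppose that there is no infinite branch, and let $\pi\in C(M)$ satisfy $\Phi(\pi)\ge\Phi(\pi^0)$. As before, the payoffs on the core are equal and $y=0$. The bound $\phi^2(1,\pi)\ge0$ forbids reaching $o_2$ from state 1. If $\pi$ enters $Q$ from state 1 with positive probability, the same bound gives $x=0$. By Lemma 3.1, $\phi^1(1,\pi)$ is then a positive multiple of $u(w)<0$, a contradiction.

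So at time 1 state 1 leads to state 3, which at time 2 leads to $o_0$. The first objective now forces the first action at state 2 at time 1. The second objective forces the first action at state 3 at time 1. Thus $\Phi(\pi)=\Phi(\pi^0)$, and $\pi^0\in E_u(C(M))$. □

**Remark 3.11.** A criterion of the form "there is a sequence of real weights or multipliers satisfying a given arithmetical condition" defines a $\Sigma^1_1$ set. By Theorem 3.10, no such criterion characterizes even the deterministic members of $E_u(C(M))$. This contrasts with Corollary 2.2.

**Remark 3.12.** The processes constructed here are large, and we have not tried to minimize them. Theorem 3.4 concerns suprema and does not assert that they are attained. We make no claim about unichain processes or discounted rewards.

## Appendix A

We first describe how codes of runs are checked, and then prove Lemma 3.6.

Let $B_0$ be the empty block. Call a word *well formed* if it has the form $\tau_1B_1\tau_2B_2\cdots$, its transitions form a path from the initial control state, and the tests of each $\tau_j$ agree with $B_{j-1}$. A deterministic finite automaton detects any violation of these conditions.

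Let $n_{jl}$ be the number of letters of counter $l$ in $B_j$, and put

$$p_{jl}=2^{-(n_{j-1,l}+e_l(\tau_j)+1)},\qquad p'_{jl}=2^{-(n_{jl}+1)}. \tag{A.1}$$

A well-formed word codes a run exactly when $p_{jl}=p'_{jl}$ for all $j,l$. While reading $B_{j-1}\tau_jB_j$, an automaton can generate an event of either probability with finite memory. It tosses the required number of fair coins as the letters arrive, and records whether all show heads.

**Proof of Lemma 3.6.** The automaton chooses one of three tests uniformly at random.

The first test has $\rho=0$ until it finds that the word is not well formed, and $\rho=-1$ from then on.

The second test starts with $\rho=-1$. At each marked transition it switches permanently to $\rho=0$ with probability $\frac12$.

The third test chooses a counter $l$ uniformly. At the start, and after each transition letter, it begins a comparison with probability $\frac12$ if it has not yet done so. Thus every pair $(j,l)$ is selected with positive probability. It generates independent indicators $I_1,I_2$ with mean $p_{jl}$ and $I_1',I_2'$ with mean $p'_{jl}$. At $\tau_{j+1}$ it enters an absorbing state with

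$$\rho=-(I_1-I_1')(I_2-I_2').$$

Until then $\rho=0$. The mean reward of a completed comparison is $-(p_{jl}-p'_{jl})^2$. Testing equality through a square is a classical device; see [22, Section 5].

In each test $\rho(q_n)$ is eventually constant, so the expectations converge, and each of the three limits is nonpositive. They all vanish exactly when the word is well formed, has infinitely many marked transitions, and satisfies $p_{jl}=p'_{jl}$ throughout. □

## Appendix B

We prove Lemma 3.3. The input word first names a point of the unit square. It then offers repeated proofs that this point lies in

$$K=\{(s,t)\in[0,1]^2\mid t\le h(s)\}.$$

The automaton pays the named point, less a penalty that is at least its distance from $K$. Distances are taken in the maximum norm.

The test for runs is a variant of the one in [6, 10]. The encoding of points uses the idea of Assouad's snowflake embedding [2]. Storing an arbitrary set in one real parameter follows an idea used in [1].

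**Samplers.** Let $\Delta=\{0,\dots,15\}^2$. Pad finite words over $\Delta$ with zeros, and put $z(v)=\sum_j16^{-j}v_j$. A *sampler of rate $\beta$* stops at each symbol of the padded word with probability $\beta$, and returns that symbol.

A sampler of rate $15/16$ has mean output $15z(v)$. Let $f(v)$ be the output distribution of a sampler of rate $3/4$; it gives weight $3\cdot4^{-j}$ to position $j$.

If $u$ and $v$ first differ at position $j$, then $f(u)$ and $f(v)$ differ at the symbol $u_j$ by at least $3\cdot4^{-j}-4^{-j}=2\cdot4^{-j}$. Also $\|z(u)-z(v)\|_\infty\le16^{1-j}$. Hence

$$\|z(u)-z(v)\|_\infty\le4\|f(u)-f(v)\|_2^2. \tag{B.1}$$

**The machine and the parameter.** Fix a computable list $v^{(1)},v^{(2)},\dots$ in which every finite word over $\Delta$ occurs infinitely often, and let $a_n=4^{n^2}$. The machine guesses $n$, prints $v^{(n)}$, places $a_n$ in counter 1, guesses an integer $b\ge0$ in counter 2, and halts. It does not depend on $h$.

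Let $W$ be the set of finite words $v$ with $z^2(v)<h(z^1(v))$, and define

$$\alpha=\sum_{n:\ v^{(n)}\notin W}\frac1{2a_n},\qquad\theta=2^{-\alpha}.$$

In $a_n\alpha$, the terms with index below $n$ are integers, and those with index above $n$ sum to at most $4^{-n}$. Therefore

$$a_n\alpha-\lfloor a_n\alpha\rfloor\in\begin{cases}[0,4^{-n}],&v^{(n)}\in W,\\ [\tfrac12,\tfrac34],&v^{(n)}\notin W.\end{cases} \tag{B.2}$$

**The test.** Consider a finite well-formed word whose last transition enters the halting state. Its *comparisons* are the pairs $(p,p')$ in (A.1), together with the pair $(\theta^a,2^{-b})$, where $a$ and $b$ are the values of counters 1 and 2 in the last block.

The test chooses a mode $\zeta\in\{-1,1\}$ uniformly. In mode $-1$ it generates, for each comparison, one event of probability $p$ and one of probability $p'$. In mode $1$ it tosses a fair coin for each comparison, and accordingly generates two events of probability $p$ or two of probability $p'$. All these events are independent, and the test succeeds if they all occur. On any other word it fails. Only a bounded number of comparisons are in progress at once, so finite memory suffices.

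The ratio of the success probabilities in modes $1$ and $-1$ is

$$\Lambda=\prod\frac{p^2+p'^2}{2pp'}=\prod\cosh\ln(p/p')\ge1.$$

Thus $\mathbb E[\zeta\mid\text{success}]=(\Lambda-1)/(\Lambda+1)\ge0$.

Suppose that the printed word is not in $W$. If a pair in (A.1) is unequal, then $\Lambda\ge5/4$. Otherwise the word codes a true run, and (B.2) gives $\Lambda\ge\cosh(\frac14\ln2)>1.01$. In both cases

$$201\,\mathbb E[\zeta\mid\text{success}]\ge1. \tag{B.3}$$

**The automaton.** Its alphabet is the disjoint union of $\Delta$, the alphabet of the machine, and a separator $\#$. Let $u$ be the longest prefix of the input over $\Delta$, which may be infinite.

Initially the automaton draws a sign $\sigma\in\{-1,1\}$ with mean $1/418$. It runs three independent samplers on $u$, of rates $15/16$, $3/4$ and $3/4$, with outputs $S_0,S_1,S_2$. When all three have stopped, it enters the *idle state* $(S_0,S_1,S_2,\sigma)$. At the first letter outside $\Delta$, any unfinished sampler returns zero, and the letter is then processed from the resulting idle state. Idle states ignore all letters except $\#$. The outputs $S_0,S_1,S_2$ never change.

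Each $\#$ concludes the current *round*, if there is one, and starts a new round with fresh coins. During a round the automaton applies the test to the letters up to the next $\#$. It also runs two independent samplers of rate $3/4$ on the printed word $v$, with outputs $S_3,S_4$. If the test fails, the automaton becomes idle. In addition, after every letter it tosses a fair coin, and on heads abandons any round in progress and becomes idle.

If a round is concluded successfully, the automaton computes the score

$$\Xi=4\big(\mathbf 1_{S_1=S_2}+\mathbf 1_{S_3=S_4}-\mathbf 1_{S_1=S_4}-\mathbf 1_{S_2=S_3}\big)+201\zeta,$$

and redraws $\sigma$ with conditional mean $\Xi/418$. Since $|\Xi|\le209$, each sign is drawn with probability at least $\frac14$.

Put $\rho_0=0$ during the initial sampling, and afterwards

$$\rho_0=S_0/15-418\,\sigma\cdot(1,1).$$

All transition probabilities are polynomials in $\theta$.

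**Property (a).** The success of a round depends only on its test coins and abandonment coins. It is therefore independent of the samples and of the previous sign. Abandonment multiplies the success probabilities of the two modes by the same factor. Hence, for a round that can succeed,

$$\mathbb E[\Xi\mid\text{success}]=4\|f(u)-f(v)\|_2^2+201\,\frac{\Lambda-1}{\Lambda+1}. \tag{B.4}$$

Let $D=\operatorname{dist}(z(u),K)\le1$. The quantity (B.4) is at least $D$: this follows from (B.1) if $v\in W$, and from (B.3) if $v\notin W$.

The number $418\,\mathbb E\sigma$ starts at 1. Each round replaces it by a convex combination of its previous value and (B.4), so it never falls below $D$. The probability that the initial sampling is unfinished tends to zero. Consequently

$$\limsup_n\mathbb E\rho_0(q_n)\le z(u)-D\cdot(1,1).$$

The right side is bounded above by a point of $K$ nearest to $z(u)$, and hence by a point $(s_0,h(s_0))$.

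**Property (b).** Since $h$ is continuous and is positive on $[0,1)$, there is $v\in W$ with $z^1(v)>s$ and $z^2(v)>h(s)-\delta$. Choose $n$ with $v^{(n)}=v$. Let $R_n$ code the run with index $n$ and $b=\lfloor a_n\alpha\rfloor$, and use the input

$$v\,\#R_n\,\#R_n\,\#\cdots.$$

Every round succeeds with the same positive probability, so $418\,\mathbb E\sigma$ converges to (B.4). Here $u=v$ and $\Lambda\le\cosh(4^{-n}\ln2)$. Since $n$ can be arbitrarily large, the limiting reward can be made arbitrarily close to $z(v)$.

**Covering.** From every state, every letter leads to an idle state with probability at least $\frac12$. For a letter of $\Delta$ during the initial sampling, this holds because $\frac{15}{16}(\frac34)^2>\frac12$. In all other cases it follows from the abandonment coin.

Now start the automaton uniformly on its idle states. The triple $(S_0,S_1,S_2)$ remains uniform. Given the triple, each sign has probability at least $\frac14$ at all times, because the event of a redraw is independent of the current sign. The last abandonment coin is independent of the triple and the sign. So every idle state always has probability at least $1/(8|\Delta|^3)$.

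Take two disjoint copies of the automaton, with $\rho=3\rho_0$ on the first and $\rho=-3\rho_0$ on the second. Let $\mu$ be the equal mixture of the original initial distribution in the first copy and the uniform distributions on the idle states of each copy. The rewards of the last two components cancel at every time, so (a) and (b) hold for $\rho$. Condition (2.1) holds with $H$ the set of all idle states and $c=1/(24|\Delta|^3)$.

**Rational data.** If $h$ is lower semicomputable, then $W$ is recursively enumerable. Use a machine whose halting runs print exactly the words of $W$, and omit the comparison $(\theta^a,2^{-b})$. A printed word outside $W$ then forces $\Lambda\ge5/4$, while every word of $W$ has a run with $\Lambda=1$. The rest of the argument is unchanged. □
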